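\documentclass[aps,pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kl}{\mathrm{kl}}
\begin{document}

\title{Lotka--Volterra Competition with Immigration Is Asymptotically Minimax\\
for Many-Armed Switching Bandits with Nonnegative Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A decision maker in a changing environment must keep trying choices that
appear inferior. Here, we determine the smallest possible cost of adaptation
when there are many choices, and show that a Lotka--Volterra (LV) competition
attains it. We consider a stochastic bandit with $N$ arms, $T$ plays, at most
$M$ stationary periods, and nonnegative rewards whose second moments are at
most $\sigma^2$. We prove that the minimax regret is
$(1+o(1))\sigma\sqrt{2NMT}$ when $M$, $T/(NM)$, and $N/\log^3(T/M)$ tend to
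infinity. This value is attained by the LV decision-making method of Niiyama
\textit{et al.}, supplemented by a constant supply that prevents extinction
and tuned to $N$, $T/M$, and $\sigma$. The method stores only its selection
probabilities and performs no change detection. For rewards in $[0,1]$, in the
same regime, the result removes the logarithmic factor from the earlier upper
bounds known to us and is optimal within a factor of two. If in addition the
gaps between the arms are at most $D$, where $\sqrt{NM/T}\ll D\ll1$, a centered
version of the method attains the exact minimax value $(1+o(1))\sqrt{NMT/2}$.
\end{abstract}

\maketitle

\section{Introduction}

Competition for a conserved resource is a simple way for a natural system to
make a choice. It underlies the tug-of-war approach to the
\textit{multi-armed bandit (MAB) problem} \cite{Kim}. Niiyama \textit{et al.}
\cite{Niiyama} proposed a method of this kind whose mean dynamics is a
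competitive Lotka--Volterra (LV) equation. They also simulated a changing
environment with a lower bound $P_{\min}$ on the selection probabilities.
An intermediate $P_{\min}$ performed best, and they suggested that the
protection of rare species could offer a principle for reinforcement learning.
Their observation raises two questions. How much protection is needed? How well
does such an ecosystem adapt, compared with the best conceivable algorithm?

The second question concerns the \textit{switching bandit problem}, in which
$N$ arms are played $T$ times over at most $M$ stationary periods. For rewards
in $[0,1]$, exponential weights give regret $O(\sqrt{NMT\log(NT)})$
\cite{ACFS}, later improved to $O(\sqrt{NMT\log(NT/M)})$ \cite{AB}. These two
bounds hold even for adversarial rewards. For stochastic rewards, change
detection gives $\sqrt{NMT}$ up to logarithmic factors without knowledge of $M$
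\cite{AGO,SK}. A lower bound of order $\sqrt{NMT}$ follows by repeating the
stationary construction of Ref.~\cite{ACFS}, and Garivier and Moulines
\cite{GM} showed that a method which explores little must react slowly to a
hidden change. We know of no earlier result that closes the logarithmic gap or
identifies the leading constant.

Meanwhile, much less is known about competitive rules. The method of
Ref.~\cite{Niiyama} belongs to the family of linear reward--inaction automata
\cite{NT}, which can lose the best arm permanently through random fluctuations
\cite{LPT}. Penalized variants avoid this failure \cite{LP}, and regret of order
$\sqrt T$ has been proved for two stationary arms \cite{GPS}.

In this study, we answer both questions for nonnegative rewards with second
moments at most $\sigma^2$, in the regime
\begin{equation}
M\to\infty,\qquad \frac{T}{NM}\to\infty,\qquad
\frac{N}{\log^3(T/M)}\to\infty .
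\label{regime}
\end{equation}
We prove that the minimax regret is asymptotic to $\sigma\sqrt{2NMT}$, and that
LV competition attains it when every arm receives a supply at the rate
$\sigma\sqrt{M/(2NT)}$ and the step size is suitably chosen. The main tool is a
Lyapunov function built from a harmonic mean of the reward gaps. It controls
the stochastic rule itself, without a mean-field or diffusion approximation.

\section{Model}

At each play $\tau=0,\dots,T-1$, arm $i\in\{1,\dots,N\}$ has an unknown reward
distribution on $[0,\infty)$, with mean $\mu_i(\tau)$ and second moment at most
$\sigma^2$. The plays can be divided into at most $M$ consecutive
\textit{periods}, within each of which these distributions are constant. The
change times are unknown. If $I_\tau$ is the arm played, the \textit{regret} is
\begin{equation}
R=\E\sum_{\tau=0}^{T-1}\Big[\max_i\mu_i(\tau)-\mu_{I_\tau}(\tau)\Big].
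\end{equation}
The \textit{minimax regret} $R^*$ is the infimum, over all methods that know
$N,M,T,\sigma$, of the supremum of $R$ over these environments. Our upper
bounds allow the changes to be chosen in response to past plays. Our lower
bound uses environments fixed in advance. The results therefore hold under
either convention.

As in Ref.~\cite{Niiyama}, arm $i$ is represented by a segment of length $S_i$,
and $S=\sum_iS_i$. We fix a step size $b>0$ and a supply rate $\theta>0$. One
play consists of the following steps.

\noindent\textbf{(i) Selection}: Draw an arm $I$ with probabilities $P_i=S_i/S$.

\noindent\textbf{(ii) Play}: Observe its reward $x$.

\noindent\textbf{(iii) Growth and supply}: Add $bxS$ to segment $I$, and
simultaneously add $b\theta S$ to every segment.

\noindent The new selection probabilities are
\begin{equation}
P_i'=\frac{P_i+bx\one_{I=i}+b\theta}{1+bx+bN\theta}.
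\label{rule}
\end{equation}
For $\theta=0$, this is the method of Ref.~\cite{Niiyama} with increment
function $bx$. The supply is our implementation of the lower bound $P_{\min}$.
Indeed, if $x\le1$, Eq.~(\ref{rule}) preserves the inequalities
$P_i\ge\theta/(1+N\theta)$. A similar mixing step is used in the fixed-share
algorithm \cite{HW} and its bandit version \cite{ACFS}. To first order in $b$,
with $t=b\tau$, the mean motion is the LV equation with immigration,
\begin{equation}
\frac{dP_i}{dt}=P_i\Big(\mu_i-\sum_j\mu_jP_j\Big)+\theta(1-NP_i).
\label{LV}
\end{equation}

Equation~(\ref{rule}) is unchanged under
$(x,b,\theta)\mapsto(x/\sigma,b\sigma,\theta/\sigma)$, so it suffices to analyze
$\sigma=1$. In that case, all means lie in $[0,1]$.

\section{Results and Discussions}

We first state the performance of the method and then explain its mechanism.
The basic estimate is non-asymptotic.

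\begin{theorem}\label{upper}
Let the rewards be nonnegative with second moments at most $1$. Suppose that
$0<\delta<1$, $2\theta\le b$, and $12b^2\le\delta\theta$. From any initial
probabilities, the rule (\ref{rule}) satisfies
\begin{equation}
R\le\frac1{1-\delta}\left[\Big(N\theta+\frac{6b^3}{\delta\theta^2}\Big)T
+\Big(\frac1{2\theta}+\frac1b\log\frac9b\Big)M\right].
\label{general}
\end{equation}
In particular, let $\theta\le1/N$ and set
\begin{equation}
L=\log\frac5\theta,\qquad
\varepsilon=\Big(\frac{48L^3}{N}\Big)^{1/5},\qquad
b=\frac{2\theta L}{\varepsilon}.
\label{tuning}
\end{equation}
If $\varepsilon<1$, then for all $T$ and $M$,
\begin{equation}
R\le\frac{1+\varepsilon}{1-\varepsilon}\Big(N\theta T+\frac{M}{2\theta}\Big).
\label{tuned}
\end{equation}
\end{theorem}

The next result applies to every method, whatever its memory or computational
power.

\begin{theorem}\label{lower}
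Fix $\mu\in(0,1)$ and let $0<D\le1-\mu$. Suppose that $N\to\infty$,
$M\to\infty$, and $D\sqrt{T/(NM)}\to\infty$. For every method, there is a
Bernoulli environment, with at most $M$ periods and all means in
$[\mu,\mu+D]$, in which
\begin{equation}
R\ge(1-o(1))\sqrt{2\mu(1-\mu)NMT}.
\end{equation}
\end{theorem}

The two bounds meet, which gives our main result.

\begin{theorem}\label{main}
For nonnegative rewards with second moments at most $\sigma^2$, in the regime
(\ref{regime}),
\begin{equation}
R^*=(1+o(1))\,\sigma\sqrt{2NMT}.
\end{equation}
The rule (\ref{rule}) attains this value with $\theta=\sigma\sqrt{M/(2NT)}$ and
with $b$ given by Eq.~(\ref{tuning}) after rescaling to $\sigma=1$.
\end{theorem}

\subsection{Hidden Branching Dynamics}
\label{hidden}

The two terms in Eq.~(\ref{tuned}) have a heuristic explanation in classical
population genetics. An arm that is inferior by $d$ is maintained at a
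frequency of about $\theta/d$. It costs $\theta$ per play, independently of $d$;
this is Haldane's mutation load \cite{H37}. An arm that becomes superior by $d$
must first escape random extinction. By Haldane's survival formula \cite{H27},
this happens at a rate of about $2\theta d$ per play when the second moment is
$1$. The wait costs $1/(2\theta)$, again independently of $d$. A single supply
rate can therefore be optimal for gaps of very different sizes.

To turn this picture into a proof, we must account for the other arms. They
also compete, so the advantage of the best arm fluctuates. The following
variables absorb these fluctuations.

Fix one period and label a best arm as arm $1$. For $0<c\le1/2$, define
\begin{gather}
d_i=\mu_1-\mu_i,\qquad g=\sum_iP_id_i,\qquad
\varphi_i=\frac1{d_i+c},\qquad Z=\sum_iP_i\varphi_i,\qquad h=\frac1Z,
\notag\\
\kappa=\max\Big\{0,\,1-\theta\sum_i\varphi_i\Big\},\qquad
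\rho=\kappa h,\qquad \alpha=\frac{2\theta}b,\qquad y=\frac{2\rho P_1}{b}.
\label{variables}
\end{gather}
Here, $g$ is the expected regret of the current play, and $h$ is the harmonic
mean of $d_i+c$. The constant $\kappa$ is analogous to the condensate mass in
Kingman's model of selection and mutation \cite{Kingman}. Jensen's inequality
and $Z\ge P_1/c$ give
\begin{equation}
c\le h\le g+c\le1+c,\qquad 0\le\rho\le h,\qquad 0\le y\le 2c/b.
\label{ranges}
\end{equation}
These variables are used only in the analysis.

If $\kappa>0$, Eq.~(\ref{LV}) implies
\begin{equation}
\frac{d\log Z}{dt}=g+c-N\theta-\rho,\qquad
\frac{dy}{dt}=\rho(y+\alpha)-cy.
\end{equation}
In the stochastic rule, plays of the best arm contribute a variance of at most
about $2\rho y$ per unit of $t$ to $y$. Growth, supply, and noise thus carry the
\textit{same} factor $\rho$. On the clock $\int\rho\,dt$, and for small $c$, the
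variable $y$ is comparable to Feller's branching diffusion \cite{Feller} with
immigration, whose generator is $y\partial_y^2+(y+\alpha)\partial_y$.
This observation suggests the Lyapunov function used below.

\subsection{Feasibility of Tracking the Best Arm}

For $0<\alpha\le1$, define
\begin{equation}
\psi(y)=\int_0^1\frac{1-e^{-vy}}{v}(1-v)^{\alpha-1}\,dv,\qquad
V(P)=\log Z+\psi(y).
\label{V}
\end{equation}

\begin{lemma}\label{psi}
For $y\ge0$, we have $y\psi''+(y+\alpha)\psi'=1$, and
\begin{gather*}
0\le-\psi''\le\psi'\le1/\alpha,\qquad \psi'''\ge0,\qquad
y\psi'\le2/\alpha,\qquad y^2|\psi''|\le2/\alpha,\\
0\le\psi(y)\le1/\alpha+1+\log\max\{1,y\}.
\end{gather*}
\end{lemma}

\begin{proof}
We have $\psi'(y)=\int_0^1e^{-vy}(1-v)^{\alpha-1}dv$, which gives the signs and
the bounds $|\psi''|\le\psi'\le1/\alpha$. Moreover,
\[
y\psi''+(y+\alpha)\psi'
=-\int_0^1\partial_v\big[e^{-vy}(1-v)^\alpha\big]dv=1 .
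\]
For the remaining bounds, insert $(1-v)^{\alpha-1}\le v(1-v)^{\alpha-1}+1$ into
the integrals. This gives
\[
y\psi'\le\frac1{e\alpha}+1,\qquad
y^2|\psi''|\le\frac4{e^2\alpha}+1,\qquad
\psi\le\frac1\alpha+\int_0^1\min\{y,1/v\}\,dv .\qedhere
\]
\end{proof}

The differential equation for $\psi$ makes the unknown rate $\rho$ cancel
between the two terms of $V$. The resulting inequality for the discrete rule is
proved in Appendix~\ref{appdrift}.

\begin{lemma}\label{drift}
Let $\sigma=1$, $\alpha\le1$, and $c\le1/2$. For every probability vector $P$,
one play of the rule (\ref{rule}) satisfies
\begin{equation}
\E V(P')-V(P)\ge b\Big(g+c-N\theta-\frac{2c}\alpha\Big)
-\frac{12b^2h}{\alpha c}.
\label{drifteq}
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{upper}]
Choose $c=12b/(\alpha\delta)=6b^2/(\delta\theta)$. The assumptions give
$\alpha\le1$ and $b\le c\le1/2$. Because $h\le g+c$, Lemma~\ref{drift} yields
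\begin{equation}
\E V(P')-V(P)\ge
b\Big[(1-\delta)g-N\theta-\frac{6b^3}{\delta\theta^2}\Big].
\label{onestep}
\end{equation}
By Eq.~(\ref{ranges}) and Lemma~\ref{psi},
\begin{equation}
\max V-\min V\le\log\frac{1+c}{c}+\frac1\alpha+1+\log\frac{2c}b
\le\frac{b}{2\theta}+\log\frac9b .
\label{osc}
\end{equation}
At each play, apply Eq.~(\ref{onestep}) conditionally on the past, using the
function $V$ of the current period. The increments of $V$ telescope within each
period. On every trajectory, their sum is therefore at most $M$ times the
right-hand side of Eq.~(\ref{osc}). Taking expectations and dividing by
$b(1-\delta)$ proves Eq.~(\ref{general}).

For the parameters (\ref{tuning}), take $\delta=\varepsilon$. We have
$b\ge2\theta$, and $48\theta L^2\le\varepsilon^5/L\le\varepsilon^3$ gives
$12b^2\le\delta\theta$. Finally,
\[
\frac{6b^3}{\delta\theta^2}=\varepsilon N\theta,\qquad
\frac1b\log\frac9b\le\frac Lb=\frac{\varepsilon}{2\theta},
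\]
which proves Eq.~(\ref{tuned}).
\end{proof}

\subsection{Efficiency of Arbitrary Decision-Making Methods}

We now prove Theorem~\ref{lower}. As in Ref.~\cite{GM}, we improve an inferior
arm while leaving the current best arm untouched, so that only exploration can
reveal the change. To obtain the sharp constant, we use memoryless change times
and double the gap at each change. The doubling allows almost all of the
changes to be hidden.

Write $\kl(p,p')$ for the Kullback--Leibler divergence between Bernoulli
distributions, and $H$ for the binary entropy. We use two standard facts
\cite{GMS}. First, the divergence between the laws of a bandit history in two
environments is the expected sum, in the first environment, of the divergences
of the rewards sampled. Second, it is at least $\kl(p,p')$ whenever some event
has probabilities $p$ and $p'$ under the two laws.

\begin{proof}[Proof of Theorem~\ref{lower}]
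Put $v=\mu(1-\mu)$ and $\ell=T/M$. Fix a small $\omega>0$, and set
\[
J=\lceil1/\omega\rceil,\qquad w=\lfloor\omega\ell\rfloor,\qquad
\ell_0=(1-2\omega)\ell,\qquad
\Delta_k=2^k\omega^{-2}\sqrt{N/\ell}\quad(0\le k\le J).
\]
We take the limit in the theorem first and let $\omega\to0$ afterward. In
particular, $\Delta_J\to0$, and eventually $\Delta_J\le D$. The constants in
$O(\omega)$ are absolute.

\textit{The environment.} A cycle consists of periods $k=0,\dots,J$. In period
$0$, arm $1$ has mean $\mu+\Delta_0$ and all other arms have mean $\mu$. At the
start of period $k\ge1$, one of the arms that still have mean $\mu$ is chosen
uniformly and raised to $\mu+\Delta_k$. The period lengths are independent
copies of $w+G$, where
\[
\Pr(G=t)=(1-q)q^t\quad(t\ge0),\qquad \E G=\frac q{1-q}=\ell_0 .
\]
We run $\lfloor M/(J+1)\rfloor$ independent cycles and make no further changes.
For the moment, extend the method arbitrarily beyond play $T$.

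\textit{The cost of exploration.} Consider the change from period $k<J$ to
period $k+1$, and write $\Delta=\Delta_k$. Condition on everything up to the end
of the first $w$ plays of period $k$, and count time from there. Let
$\mathcal B$ be the set of the $n=N-k-1$ arms with mean $\mu$. The change time
$G$ and the next best arm $j\in\mathcal B$ are independent of each other and of
this past.

Let $f_t$ be the probability that $I_t\in\mathcal B$ if no further change ever
occurs. Put $\bar f=\sum_t(1-q)q^tf_t$ and $z=\Delta\bar f$. The expected regret
in the remainder of period $k$ is at least
\begin{equation}
\Delta\sum_{t\ge0}\Pr(G>t)f_t=\ell_0z .
\label{explore}
\end{equation}

\textit{The cost of delay.} For $0\le s<w$, let $\pi_s=\Pr(I_{G+s}\ne j)$.
Compare the true experiment with a null experiment in which $G$ and $j$ are
drawn but no change is made. In each, record $G$, $j$, and the history up to the
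choice $I_{G+s}$. The divergence of the null law from the true law is
\[
\frac{\kl(\mu,\mu+2\Delta)}{n}\sum_{m=0}^{s-1}\E f_{G+m}
\le\frac{\kl(\mu,\mu+2\Delta)}{n}\,s\,q^{-w}\bar f ,
\]
because $\E f_{G+m}\le q^{-m}\bar f$. In the null experiment, the event
$I_{G+s}\ne j$ has probability at least $1-1/n$. The same divergence is thus at
least $(1-1/n)\log(1/\pi_s)-H(1/n)$. Consequently,
\[
\pi_s\ge e^{-2H(1/n)}e^{-\gamma z\Delta s},\qquad
\gamma=\frac{\kl(\mu,\mu+2\Delta)\,q^{-w}}{(n-1)\Delta^2}.
\]
Since $\kl(\mu,\mu+2\Delta)\sim2\Delta^2/v$ and
$1\le q^{-w}\le e^{\omega/(1-2\omega)}$, we eventually have
$\gamma=(1+O(\omega))\,2/(vN)$.

In period $k+1$, every play of an arm other than $j$ costs at least $\Delta$.
The first $w$ plays of that period therefore cost at least
\begin{equation}
\Delta\sum_{s<w}\pi_s\ge(1-o(1))\int_0^{\Delta w}e^{-\gamma zs}\,ds .
\label{delay}
\end{equation}

\textit{The sum of the two costs.} With $\xi=z\sqrt{\gamma\ell_0}$ and
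$U=\Delta w\sqrt{\gamma/\ell_0}$, we have
\[
\ell_0z+\int_0^{\Delta w}e^{-\gamma zs}ds
=\sqrt{\frac{\ell_0}\gamma}\Big(\xi+\int_0^Ue^{-\xi s}ds\Big)
\ge2\sqrt{\frac{\ell_0}\gamma}\,\big(1-e^{-U/2}\big).
\]
For $\xi\le1/2$, the integral alone gives the last inequality. For $\xi\ge1/2$,
it follows from $\xi+1/\xi\ge2$. Our parameters eventually satisfy
$U\ge1/\omega$. Thus, whatever the value of $z$, the costs (\ref{explore}) and
(\ref{delay}) add up to at least $(1-O(\omega))\sqrt{2vN\ell}$.

There are $J\lfloor M/(J+1)\rfloor\ge(1-O(\omega))M$ such changes, and the plays
charged to them are disjoint. Their total expected regret is at least
$(1-O(\omega))\sqrt{2vNMT}$.

\textit{Restriction to $T$ plays.} The total length $\Lambda$ of the cycles has
mean at most $(1-\omega)T$ and, eventually, variance at most $M\ell^2$. Hence
\[
\E\max\{\Lambda-T,0\}\le\frac{\mathrm{Var}\,\Lambda}{\omega T}\le\frac\ell\omega .
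\]
Discarding the plays after $T$ removes at most
$\Delta_J\ell/\omega=2^J\omega^{-3}\sqrt{N\ell}$ of the regret. This is
$o(\sqrt{NMT})$ because $M\to\infty$. The environment was generated
independently of the method, so one of its realizations has at least the
average regret. Letting $\omega\to0$ completes the proof.
\end{proof}

\subsection{Balance between Optimality and Adaptability}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\sigma=1$ and $\theta=\sqrt{M/(2NT)}$. In the regime (\ref{regime}), we
eventually have $\theta\le1/N$ and $L\le\log(10T/M)$, so $\varepsilon\to0$.
Equation~(\ref{tuned}) gives $R\le(1+o(1))\sqrt{2NMT}$.

For the converse, apply Theorem~\ref{lower} with a small fixed $\mu$ and
$D=\mu^2$, and multiply all rewards by $(\mu+\mu^2)^{-1/2}$. Their second
moments are then at most $1$, and
\[
R^*\ge(1-o(1))\sqrt{\frac{1-\mu}{1+\mu}}\,\sqrt{2NMT}.
\]
Now let $\mu\to0$.
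\end{proof}

The same bounds determine the balance explored numerically in
Ref.~\cite{Niiyama}, in the limit of many arms. Keep $\sigma=1$, and suppose
that a method guarantees $R\le AT+BM$ for all $T$ and $M$. Here, $A$ is its
standing loss per play and $B$ is its cost per change. If $N\to\infty$ and
$0<A\to0$, then necessarily
\begin{equation}
AB\ge(1-o(1))\frac N2 .
\label{tradeoff}
\end{equation}
To see this, take $M=N$ and $T=\lceil NM/(2A^2)\rceil$ in the lower bound just
proved, which requires only that $N$, $M$, and $T/(NM)$ diverge. It gives
$AT+BM\ge(1-o(1))NM/A$, whereas $AT\sim NM/(2A)$.

By Eq.~(\ref{tuned}), LV competition attains equality in Eq.~(\ref{tradeoff})
for \textit{every} supply rate with $N\theta\to0$ and
$N/\log^3(1/\theta)\to\infty$. In this range, varying the protection of rare
species moves the method along the optimal trade-off curve of all methods.

Equation~(\ref{general}) also shows what the mean-field description omits. Its
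logarithmic term corresponds to the takeover described by the LV equation. The
dominant cost $1/(2\theta)$ arises before the takeover, while the best arm is
still exposed to random extinction. In particular, Eq.~(\ref{tradeoff}) shows
that the $O(\log N)$ scaling of the mean-field solution in Ref.~\cite{Niiyama}
cannot extend to the worst-case cost of adaptation when the standing loss
vanishes.

Finally, consider rewards in $[0,1]$ in the regime (\ref{regime}). Taking
$\sigma=1$ in Theorem~\ref{main} and $\mu=D=1/2$ in Theorem~\ref{lower} places
their minimax regret between $(1-o(1))\sqrt{NMT/2}$ and $(1+o(1))\sqrt{2NMT}$.
Thus, no logarithmic factor is present. This upper bound also holds for the
increment $bx/(1-bx)$ used in Ref.~\cite{Niiyama}. That choice amounts to
replacing $x$ by $x/(1-bx)$, which changes $\sigma$ by a factor of $1+o(1)$ and
each mean by $O(b)=o(N\theta)$.

The remaining factor of two arises because the rule (\ref{rule}) is governed by
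the second moment rather than the variance. When the gaps are small, centering
removes it. Define
\begin{equation}
P_i'\ \propto\ P_i+b\big[\,2x\one_{I=i}+\theta-a_i(\one_{I=i}-P_i)\big],
\qquad a_i=\one_{P_i\ge b}.
\label{centered}
\end{equation}
The additional term has mean zero, so the mean motion is still of the form
(\ref{LV}). The definition of $a_i$ keeps all lengths positive.

\begin{theorem}\label{bounded}
Consider rewards in $[0,1]$ whose means satisfy
$\max_i\mu_i(\tau)-\min_i\mu_i(\tau)\le D$ at every play. Assume the regime
(\ref{regime}), together with $D\to0$ and $D\sqrt{T/(NM)}\to\infty$. The minimax
regret over these environments is $(1+o(1))\sqrt{NMT/2}$. It is attained by the
rule (\ref{centered}) with $\theta=\sqrt{M/(2NT)}$ and $b$ given by
Eq.~(\ref{tuning}).
\end{theorem}

The lower bound is Theorem~\ref{lower} with $\mu=1/2$. The upper bound is
proved in Appendix~\ref{appcentered}.

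\section{Summary}

We determined the minimax regret of switching bandits, including its leading
constant, for nonnegative rewards with bounded second moments in the regime
(\ref{regime}). An LV competition with a constant step size and a constant
supply attains it. In this setting, protecting rare competitors is all that
optimal adaptation requires: reward statistics, change detectors, and restarts
cannot improve the leading term of the worst-case regret.

Several restrictions remain. The optimal supply uses the ratio $T/M$. The error
$\varepsilon$ in Eq.~(\ref{tuning}) decays slowly, so the sharp constant is an
asymptotic statement rather than a numerical prediction for small systems. We
have not determined the constant for fixed $N$ or for Gaussian rewards. For
rewards in $[0,1]$ with unrestricted gaps, we have determined it only within a
factor of two.

\appendix

\section{Derivation of the Drift Inequality}
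\label{appdrift}

We prove Lemma~\ref{drift}. Expectations refer to one play from a fixed $P$.
Define the nonnegative random variables
\[
\zeta=bh\,(x\varphi_I+1-\kappa),\qquad \eta=2\rho\,(x\one_{I=1}+\theta).
\]
Since $1-\kappa=\min\{1,\theta\sum_i\varphi_i\}$, Eq.~(\ref{rule}) gives
\begin{equation}
\frac{Z'}Z\ge\frac{1+\zeta}{1+bx+bN\theta},\qquad
y'=\frac{y+\eta}{1+\zeta}.
\label{updates}
\end{equation}
If $\kappa>0$, the first relation is an equality and implies the second. If
$\kappa=0$, both sides of the second relation vanish.

Put $u=b^2h/c$. By Eq.~(\ref{ranges}), $h\le3/2$ and $b^2h\le u/2$. The
identities
\[
\sum_iP_i\mu_i\varphi_i=(\mu_1+c)Z-1,\qquad 2\rho P_1=by,\qquad 2\theta=\alpha b
\]
yield
\begin{equation}
\E\zeta=b(\mu_1+c-\rho),\qquad \E\eta=b(\mu_1y+\alpha\rho).
\label{means}
\end{equation}
Every arm has first and second moments at most $1$, and
$\varphi_i\le\varphi_1=1/c$. Therefore,
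\begin{align}
\E\zeta^2&\le2b^2h^2(Z/c+1)\le4u,\label{m1}\\
\E\eta^2&\le4\rho^2(P_1+2\theta P_1+\theta^2)
=2b\rho y+2\alpha b^2\rho y+\alpha^2b^2\rho^2,\label{m2}\\
\E\eta\zeta&\le b^2hy(1/c+1)+\alpha b^2\rho(1+c)
\le\tfrac32uy+\tfrac34\alpha u .\label{m3}
\end{align}

For the first term of $V$, use $t-t^2/2\le\log(1+t)\le t$ for $t\ge0$, together
with $\E x=\mu_1-g$. We obtain
\begin{equation}
\E\log Z'-\log Z\ge b(g+c-\rho-N\theta)-2u .
\label{logZ}
\end{equation}

For the second term, let $F(t)=\psi((y+\eta)/(1+t))$. Writing
$z=(y+\eta)/(1+t)$, we have
\begin{equation}
F'(t)=-\frac{z\psi'(z)}{1+t},\qquad
F''(t)=\frac{2z\psi'(z)+z^2\psi''(z)}{(1+t)^2}.
\label{F}
\end{equation}
Lemma~\ref{psi} gives $F''(t)\ge-2/\alpha$ for $t\ge0$. Because $\psi'$ is
decreasing and $\psi'''\ge0$, Taylor's theorem gives
\begin{align*}
\psi(y')&\ge\psi(y+\eta)-\zeta(y+\eta)\psi'(y+\eta)-\zeta^2/\alpha\\
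&\ge\psi(y)+\eta\psi'(y)+\tfrac12\eta^2\psi''(y)
-\zeta(y+\eta)\psi'(y)-\zeta^2/\alpha .
\end{align*}
These inequalities hold for arbitrarily large rewards. Take expectations.
Equation~(\ref{means}) and the first term on the right of Eq.~(\ref{m2})
contribute
\[
b(\mu_1y+\alpha\rho)\psi'+b\rho y\psi''-b(\mu_1+c-\rho)y\psi'
=b\rho-bc\,y\psi'\ge b\rho-\frac{2bc}\alpha ,
\]
where we used the differential equation in Lemma~\ref{psi}. By that lemma and
Eqs.~(\ref{m1})--(\ref{m3}), the remaining terms subtract at most
\[
|\psi''|\Big(\alpha b^2\rho y+\frac{\alpha^2b^2\rho^2}2\Big)
+\psi'\,\E\eta\zeta+\frac{\E\zeta^2}\alpha
\le\frac{11u}8+\Big(\frac{3u}\alpha+\frac{3u}4\Big)+\frac{4u}\alpha
\le\frac{10u}\alpha .
\]
Thus, $\E\psi(y')-\psi(y)\ge b\rho-2bc/\alpha-10u/\alpha$. Adding
Eq.~(\ref{logZ}) proves Eq.~(\ref{drifteq}).

\section{Adaptability of the Centered Rule}
\label{appcentered}

We prove the upper bound in Theorem~\ref{bounded}. In this appendix, means and
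gaps refer to the doubled reward $X=2x\in[0,2]$. Thus $d_i\le2D$, and the regret
in these units is $2R$. All constants in $O(\cdot)$ are absolute.

Take $c=6b^2/(\varepsilon\theta)$, as in the proof of Theorem~\ref{upper}.
Equation~(\ref{tuning}) and $\theta\le1/N$ imply $c\le\varepsilon$ and
$b/c\le\varepsilon/12$. Keep $g,\varphi_i,Z,h,\kappa,\rho$ and $u=b^2h/c$, but set
\[
y_0=10(2D+\varepsilon),\qquad r=e^{-2y_0},\qquad
\alpha=\frac{2r\theta}b,\qquad y=\frac{2r\rho P_1}b .
\]
We may assume that $y_0\le1/4$. Then $10h\le y_0$ and $1/2\le r\le1$. Replace
$\psi$ by the function defined by
\[
\Psi(0)=0,\qquad \Psi'(y)=\psi'(\max\{y,y_0\}),
\]
which is linear on $[0,y_0]$, and put $V=\log Z+\Psi(y)$. The integral
representation of $\psi$ gives, for $y\ge0$ and $y+t\ge0$,
\begin{equation}
0\le\Psi\le\psi,\qquad e^{-y_0}\psi'\le\Psi'\le\psi',\qquad
|\Psi''(y+t)|\le e^{|t|}|\psi''(y)| .
\label{Psi}
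\end{equation}
The derivative $\Psi'$ is Lipschitz, and bounds on $\Psi''$ are understood away
from $y_0$.

Let $Y_i=(X-a_i)\one_{I=i}+a_iP_i$, so that $\E Y_i=\mu_iP_i$, and define
\[
\zeta=bh\Big(\sum_i\varphi_iY_i+1-\kappa\Big),\qquad
\eta=2r\rho\,(Y_1+\theta).
\]
Equations~(\ref{updates}) and (\ref{means}) remain valid, with $x$ replaced by
$\sum_iY_i$. The increments can now be negative, but $y+\eta\ge0$ and
\[
|\zeta|\le2bh\varphi_I+2b\le\tfrac12,\qquad
|\eta|\le2r\rho\,(2\one_{I=1}+P_1+\theta)\le8h\le y_0 .
\]
Since $b^2\le u$, these bounds imply $\E\zeta^2=O(u)$ and
$\E|\eta\zeta|=O(u(1+y))$. Using $\log(1+\zeta)\ge\zeta-\zeta^2$, we obtain
\begin{equation}
\E\log Z'-\log Z\ge b(g+c-\rho-N\theta)-O(u).
\label{logZ2}
\end{equation}

Next, put $\chi(y)=y\Psi'(y)$. Lemma~\ref{psi} gives
$|\chi'(y)|=O(1/[\alpha(1+y)])$. It also shows that the second derivative in
Eq.~(\ref{F}), with $\Psi$ in place of $\psi$, is $O(1/\alpha)$ for $|t|\le1/2$.
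Hence
\begin{align}
\E\Psi(y')&=\E\Psi(y+\eta)-\E[\zeta\chi(y+\eta)]+O(u/\alpha)\notag\\
&=\E\Psi(y+\eta)-\chi(y)\,\E\zeta+O(u/\alpha).
\label{exp1}
\end{align}
We claim that
\begin{equation}
\E\Psi(y+\eta)\ge\Psi(y)+\Psi'(y)\,\E\eta
+e^{-y_0}b\rho y\psi''(y)-O(u/\alpha).
\label{exp2}
\end{equation}
If $a_1=0$, then $y\le2h$, so both $y$ and $y+\eta$ lie in $[0,y_0]$. The claim
follows because $\Psi$ is linear there and $\psi''\le0$. If $a_1=1$, then
$|X-1|\le1$ gives
\[
\E\eta^2\le4r^2\rho^2\big[P_1+3(P_1+\theta)^2\big]
\le2rb\rho y+3b^2(1+y)^2 .
\]
The claim then follows from Taylor's theorem and Eq.~(\ref{Psi}), because
$re^{y_0}=e^{-y_0}$ and $(1+y)^2|\psi''(y)|=O(1/\alpha)$.

Combining Eqs.~(\ref{means}), (\ref{exp1}), and (\ref{exp2}), and using
$\Psi'\ge e^{-y_0}\psi'$, we find
\begin{align*}
\E\Psi(y')-\Psi(y)
&\ge b\rho\big[(y+\alpha)\Psi'+e^{-y_0}y\psi''\big]-bc\,\chi(y)-O(u/\alpha)\\
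&\ge e^{-y_0}b\rho-2bc/\alpha-O(u/\alpha).
\end{align*}
Our parameters satisfy $u/\alpha=O(\varepsilon bh)$ and
$2c/\alpha=\varepsilon N\theta/r$. Adding Eq.~(\ref{logZ2}) and using
$\rho\le h\le g+c$ gives, for small $D+\varepsilon$,
\[
\E V(P')-V(P)\ge b\big[(1-O(D+\varepsilon))\,g-(1+2\varepsilon)N\theta\big].
\]
As in Eq.~(\ref{osc}),
\[
\max V-\min V\le\frac1\alpha+\log\frac9b
\le(1+O(D+\varepsilon))\frac b{2\theta}.
\]
Telescoping within each period therefore yields
\[
2R\le(1+O(D+\varepsilon))\Big(N\theta T+\frac M{2\theta}\Big)
=(1+o(1))\sqrt{2NMT},
\]
which completes the proof of Theorem~\ref{bounded}.

\end{document}
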